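# Robust Learning of Multi-Index Models with Near-Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many label queries are needed to agnostically learn a function of $k$ unknown directions in $\mathbb R^d$ under the Gaussian distribution. Random examples cost $\tilde\Omega(d/\epsilon)$ labels even for a halfspace. Recent work reduced this to $\tilde O(d+1/\epsilon)$ queries for one halfspace and for one ReLU, by methods tailored to those functions. We show that the additive bound holds for multi-index models in general.

Our main result is a polynomial-time algorithm that makes $\mathrm{poly}(k/\gamma)\cdot\tilde O(d+1/\epsilon)$ queries and reduces the dimension to $O(k/\gamma^2)$, while raising the best achievable error to at most $(1+\gamma)\mathrm{opt}+\epsilon$. It yields proper learners with this query complexity for intersections of halfspaces and multiclass linear classifiers, and similar bounds for ReLU networks. For single-index models with an unknown, possibly non-monotone, $L$-Lipschitz link, it gives error $(2+\gamma)\mathrm{opt}+\epsilon$ in polynomial time from $\tilde O_\gamma(d+1/\epsilon+L/\sqrt\epsilon)$ queries. For fixed $k$ and $\gamma$, we prove matching lower bounds, up to logarithmic factors, for intersections and for single-index models.

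## 1 Introduction

A *$k$-index model* is a function on $\mathbb R^d$ that depends only on the projection of its input onto a subspace of dimension at most $k$. Examples include intersections of $k$ halfspaces, linear classifiers with $k$ classes, and networks with $k$ units in the first hidden layer. In agnostic learning the labels are arbitrary, and the learner competes with $\mathrm{opt}$, the least error in the class.

Much is known about this task for Gaussian random examples. Single-index models with a monotone $L$-Lipschitz link can be learned to error $O(\mathrm{opt})+\epsilon$ from $d^2\mathrm{poly}(L/\epsilon)$ examples [WZDD25]. With $\mathrm{poly}(d)2^{\mathrm{poly}(k/\epsilon)}$ examples, [DIKZ25] obtain $O(\mathrm{opt})+\epsilon$ for multiclass linear classifiers and $k\tilde O(\mathrm{opt})+\epsilon$ for intersections. More recent results include proper learners for functions of halfspaces [TV26] and a quasi-polynomial approximation scheme for a broad family of models [DIKM26]. In this setting the number of labels must grow like the *product* of $d$ and $1/\epsilon$. Even a learner that chooses which of $m$ Gaussian points to label needs $\tilde\Omega(d/(\epsilon\log m))$ labels for a halfspace [DKM24].

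A learner that may query any point is not subject to this bound. For multi-index models, [DKKTZ24] used queries to reduce the running time, reaching error $\mathrm{opt}+\epsilon$ with at least $\mathrm{poly}(d/\epsilon)$ queries. Savings in labels have been obtained for two specific classes. Diakonikolas, Kane and Ma achieved error $O(\mathrm{opt})+\epsilon$ with $\tilde O(d+1/\epsilon)$ queries for a halfspace [DKM24], and then for a ReLU of bounded norm [DKM26].

Their idea is to pay $1/\epsilon$ to locate the rare region where labels are informative, and then to spend $\tilde O(d)$ queries per round inside it. For a ReLU, the current hypothesis identifies this region. An unknown link, or a function of several directions, has no such explicit region. To our knowledge, nothing better than $\tilde O(d/\epsilon)$ was known in the agnostic model for an intersection of two halfspaces, even with unlimited computation. We therefore ask:

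> *Can general multi-index models be learned agnostically with a number of queries that is additive in $d$ and $1/\epsilon$?*

**Our Results.** We answer this question affirmatively through a dimension reduction that knows nothing about the link (Theorem 3.1).

**Theorem 1.1 (Main Algorithmic Result, Informal).** *A polynomial-time algorithm makes $\mathrm{poly}(k/\gamma)\tilde O(d+1/\epsilon)$ queries and returns a subspace $V$ of dimension $O(k/\gamma^2)$ with the following property. Let $h$ be any $k$-index model that is Lipschitz or is a function of $\mathrm{poly}(k)$ halfspaces. Then some affine reparametrization of $h$ depends only on $V$ and has error at most $(1+\gamma)\mathrm{err}(h)+\epsilon$.*

The Lipschitz constant enters this bound only through its logarithm. Learning inside $V$ has a cost independent of $d$, which gives the next two results (Theorems 3.2 and 3.3).

**Theorem 1.2 (Parametric Classes, Informal).** *Intersections of $k$ halfspaces and $k$-class linear classifiers can be learned properly to error $(1+\gamma)\mathrm{opt}+\epsilon$ with $\mathrm{poly}(k/\gamma)\tilde O(d+1/\epsilon)$ queries, in polynomial time for fixed $k$ and $\gamma$. A similar query bound holds for ReLU networks.*

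**Theorem 1.3 (Unknown Link, Informal).** *Bounded single-index models with an arbitrary $L$-Lipschitz link can be learned to error $(2+\gamma)\mathrm{opt}+\epsilon$ in polynomial time with $\mathrm{poly}(1/\gamma)\tilde O(d+1/\epsilon+L/\sqrt\epsilon)$ queries.*

Every term in these bounds is needed (Theorem 4.1).

**Theorem 1.4 (Query Lower Bounds, Informal).** *For any constant approximation factor, intersections of two halfspaces require $\Omega(d+1/\epsilon)$ queries. Lipschitz single-index models require $\tilde\Omega(d+1/\epsilon+L/\sqrt\epsilon)$ queries when $d\ge\ln^3(1/\epsilon)$.*

We have not optimized the powers of $k/\gamma$ or of the logarithms. Our bounds are worst-case, whereas [DKM24, DKM26] replace $1/\epsilon$ by the inverse bias of the target when that is smaller.

Three ideas come from [DKM26]: writing the loss as an Ornstein–Uhlenbeck integral of gradients, spending the dimension-dependent queries only where labels are informative, and using importance sampling to keep the variance proportional to the error. Smoothing of this kind also appears in [ZWDD25]. Gradient outer products are a classical tool for finding relevant directions [CDW14], and [DKKTZ24] estimate a smoothed version with queries. Iterating them in an adapted metric goes back to [HJPS01]; see also [RBPB24]. The tail bound on eigenvalues in Lemma 2.3 is used as in Frequent Directions [GLPW16]. Averaging over discarded coordinates to preserve properness appears in [DKKTZ24, TV26], and estimating an inverse probability by a waiting time is the geometric resampling of [NB13].

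Our contribution is an estimator that localizes without a hypothesis. We pair it with an iteration that keeps the estimator's error proportional to $\mathrm{opt}+\epsilon$.

**Preliminaries and Notation.**

**Definition 1.5 (Agnostic Learning with Queries).** A labeling assigns to each $x\in\mathbb R^d$ a random label $y(x)$ in the unit ball of $\mathbb R^c$. A query at $x$ returns a fresh draw of $y(x)$. Let $\mathrm{err}(h)=\mathbf E_{x\sim N(0,I)}\|h(x)-y(x)\|^2$, and let $\mathrm{opt}$ be its infimum over the class. A learner must meet its error guarantee with probability at least $2/3$ for every labeling.

For $\pm1$ or one-hot labels and hypotheses, $\mathrm{err}$ is a constant multiple of the 0-1 loss. The success probability can be amplified by repeating the learner and validating on $O(\log(1/\delta)/(\gamma^2\epsilon))$ random examples. Throughout, $\gamma\in(0,1]$, and $\tilde O$ hides polylogarithmic factors in all parameters. Running times count real arithmetic operations, with Gaussian sampling and eigendecomposition as primitives.

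Inner products and norms of functions are taken in $L^2(N(0,I);\mathbb R^c)$. Put $f(x)=\mathbf E\,y(x)$ and $\sigma^2=\mathbf E\|y-f\|^2$. Then $\|f\|\le1$ and $\mathrm{err}(h)=\sigma^2+\|f-h\|^2$. For a symmetric matrix, $\|\cdot\|$ is the operator norm and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. For $0\preceq A\preceq I$, define
$$T_A\phi(x)=\mathbf E_{z\sim N(0,I)}\,\phi\big(Ax+\sqrt{I-A^2}\,z\big),$$
and write $T_\rho$ for $T_{\rho I}$.

Fix $\epsilon,\eta\in(0,1/2]$ and let $\rho=1-\eta$. We call $h$ *stable* if $\|h-T_\rho h\|\le\epsilon$. Lipschitz $k$-index models and functions of halfspaces are stable for an inverse-polynomial $\eta$ (Lemma A.1).

**Organization.** Section 2 develops the iteration, assuming that a certain gradient matrix is available. Section 3 estimates this matrix with few queries and derives the learners. Section 4 gives the lower bounds. Proofs are in the appendix.

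## 2 Warm-up: Robust Dimension Reduction Given the Gradient Matrix

The top eigenvectors of $\mathbf E[\nabla f\nabla f^\top]$ are not accurate enough. Consider $f=\cos(Nw\cdot x)+a\cos(Nw'\cdot x)$, where $w$ and $w'$ are at angle $\pi/4$ and $a$ is small. The second term tilts the top eigenvector by about $a^2$. For $N\gg a^{-2}$ this loses the entire signal. We instead measure gradients after smoothing, and gradually increase the smoothing in directions that appear irrelevant.

The state is a matrix $0\prec B\preceq I$ that records how strongly each direction is resampled. For $t\in[0,1]$ and $\phi\in L^2$, set
$$A_t=\rho(I-tB),\qquad S_t=(I-A_t)^{1/2},$$
$$J_t\phi(x)=\mathbf E_z\big[z\,\phi(A_t^{1/2}x+S_tz)^\top\big],\qquad \nabla_t\phi=\sqrt\rho\,S_t^{-1}J_t\phi .$$
The $d\times c$ matrix $\nabla_t\phi(x)$ is a smoothed gradient. Define
$$M_\phi(B)=\int_0^1\mathbf E_x\big[\nabla_t\phi\,(\nabla_t\phi)^\top\big]\,dt,\qquad G_\phi(B)=B^{1/2}M_\phi(B)B^{1/2}.$$
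We write $G(B)=G_f(B)$ and $K=I-T_{A_1}$. The *sensitivity* of the labels is
$$s(B)=\mathbf E\|y\|^2-\langle f,T_{A_1}f\rangle=\sigma^2+\langle f,Kf\rangle .$$

Our first lemma is a matrix version of the integral formula in [DKM26, Lemma 2.1].

**Lemma 2.1 (Integral Formula).** *For all $\phi,\psi\in L^2$,*
$$\int_0^1\mathbf E_x\big\langle B^{1/2}\nabla_t\phi,\,B^{1/2}\nabla_t\psi\big\rangle_F\,dt=\langle\phi,(T_\rho-T_{A_1})\psi\rangle .$$
*In particular, $\operatorname{tr}G_\phi(B)\le\langle\phi,K\phi\rangle\le\|\phi\|^2$.*

**Lemma 2.2 (Monotonicity).** *If $0\prec B\preceq B'\preceq I$, then $M_f(B')\preceq M_f(B)\preceq I/\eta$.*

For the rest of this section, $h$ is a stable $k$-index model, $r\ge k$ is an integer, and $\omega=\mathrm{err}(h)+2\epsilon$. The signal $h$ contributes rank at most $k$ to $G(B)$. By Lemma 2.1, the noise $f-h$ contributes trace at most $\mathrm{err}(h)$, however rough it is.

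**Lemma 2.3 (Signal and Noise).** *Let $\mu=\|G(B)\|$. Then:*

1. *$\lambda_{r+1}(G(B))\le\mathrm{err}(h)/(r+1-k)$, provided $r<d$;*
2. *$\langle f,Kh\rangle\le\sqrt{k\mu\langle h,Kh\rangle}+\epsilon$;*
3. *$s(B)\le\omega+k\mu$.*

Item 1 says that all but $r$ directions can safely be resampled more strongly. Fix $\tau\in(0,1/10]$. Let $V(B)$ be the span of the eigenvectors of $B$ with eigenvalue at most $1-\tau$. Suppose that $\dim V(B)>r$ and that we have a symmetric estimate $\hat G$ of $G(B)$. Let $\Pi$ be the projection onto the vectors of $V(B)$ that are orthogonal to the top $r$ eigenvectors of $\hat G$. We update
$$B'=B^{1/2}(I-\tau\Pi)^{-1}B^{1/2}.\tag{1}$$

**Lemma 2.4 (Termination).** *For any $\hat G$, update (1) satisfies $B\preceq B'\preceq I$. Start from $B_0=b_0I$ with $b_0=\epsilon\eta/r$, and let $\ell=\ln(1/b_0)$. Then $\dim V(B)\le r$ after at most*
$$R=1+\big\lceil(r+1)\ell\,\tau^{-1}\ln(d\ell/\tau)\big\rceil$$
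*updates.*

**Lemma 2.5 (One Update).** *If $\|\hat G-G(B)\|\le\xi$, then*
$$\|G(B')\|\le\max\Big\{\|G(B)\|,\ \frac{\mathrm{err}(h)}{(1-\tau)(r+1-k)}\Big\}+4\xi .$$

Thus $\|G(B)\|$ stays at the noise level until the end. The next lemma shows that the remaining subspace is then a good one.

**Lemma 2.6 (Rounding).** *Suppose that $\|G(B)\|\le\frac{1+\tau}{1-\tau}\cdot\frac{\omega}{r+1-k}$. Let $\bar A=A_1P_V$, where $P_V$ is the projection onto $V=V(B)$. Define $h_z(x)=h(\bar Ax+\sqrt{I-\bar A^2}\,z)$. Then:*

- *(i) $\mathrm{err}(T_{\bar A}h)\le(1+4\tau)\frac{r+1}{r+1-k}\,\omega$;*
- *(ii) if $r\ge2k/\tau^2$, then $\mathbf E_z\,\mathrm{err}(h_z)\le(1+7\tau)\mathrm{err}(h)+5\epsilon$.*

Both $T_{\bar A}h$ and each $h_z$ depend only on $V$.

## 3 Agnostically Learning Multi-Index Models with Near-Optimal Query Complexity

Lemma 2.5 needs $G(B)$ to an accuracy that can be as small as $\epsilon$. A typical center $x$ may see no variation in the labels at all. Spending $d$ queries at each of $1/\epsilon$ random centers would therefore bring back the product $d/\epsilon$. We avoid this by letting two queries decide whether a center deserves $d$ more.

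**Localizing without a Hypothesis.** A *probe* at $(t,x)$ draws a fresh $z\sim N(0,I)$ and queries $y(A_t^{1/2}x+S_tz)$. Let $v_t(x)=\frac12\mathbf E\|y-y'\|^2$ for two independent probes. A *coin flip* at $(t,x)$ makes two probes and shows heads with probability $(\|y-y'\|^2+2\epsilon)/6$. Its overall bias is
$$p=(v_t(x)+\epsilon)/3 .$$
Keeping only the centers that show heads samples them in proportion to $p$. We do not know $p$, but the waiting time for another head is an unbiased estimate of $1/p$. At a kept center, both the signal and the variance of the gradient estimate are $O(p)$. So $O(d+\log(1/\epsilon))$ probes suffice there, however small $p$ is.

Let $\Lambda=\ln(1+1/\eta)$, $C_t=\sqrt\rho\,B^{1/2}S_t^{-1}$ and $n=\lceil2d+4\ln(16/\epsilon)\rceil$.

**Algorithm 1: Estimate$(B,\zeta,\delta)$**

1. Draw $\lceil24/(\delta\epsilon)\rceil$ Gaussian centers and probe each twice at $t=1$. Let $\beta$ be $\epsilon$ plus the average of $\frac12\|y-y'\|^2$.
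2. Run $m=\lceil243\Lambda^2/(\zeta^2\delta\beta)\rceil$ independent trials, each as follows.
   - Draw $t\in[0,1]$ with density $1/(\Lambda(t+\eta))$, and draw $x\sim N(0,I)$. Flip the coin at $(t,x)$. On tails, set $Z=0$ and end the trial.
   - On heads, flip until the next head. Let $N\ge1$ be the number of these additional flips.
   - Make $2n$ probes $(z_j,y_j),(z_j',y_j')$ and set $\hat J=\frac1n\sum_{j=1}^nz_j(y_j-y_j')^\top$. Form an independent copy $\hat J'$.
   - Set $Z=\Lambda(t+\eta)\,N\,C_t\hat J(\hat J')^\top C_t$.
3. Return the symmetric part $\hat G$ of the average of the $m$ matrices $Z$.

**Lemma 3.1 (One Trial).** *Let $\bar s=s(B)+\epsilon$. A trial satisfies $\mathbf EZ=G(B)$ and $\mathbf E\|Z\|_F^2\le54\Lambda^2\bar s$. It makes at most $4+2n\bar s$ queries in expectation.*

About $1/\bar s$ trials therefore give error comparable to $\bar s$, at a total cost of about $1/\bar s+d$.

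**Lemma 3.2 (Relative Estimation).** *Let $\zeta,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 makes $O(\Lambda^2\zeta^{-2}\delta^{-2}(d+1/\epsilon))$ queries and returns $\hat G$ with $\|\hat G-G(B)\|\le\zeta\,(s(B)+\epsilon)$.*

**Closing the Loop.** The estimation error is proportional to $s(B)+\epsilon$. Lemma 2.3 bounds $s(B)$ in terms of $\|G(B)\|$, and Lemma 2.5 bounds the next value of $\|G(B)\|$ in terms of the estimation error. An induction keeps all three at the noise level with $1/\zeta$ only polylogarithmic in $1/\epsilon$.

**Algorithm 2: ReduceDimension$(r,\tau,\epsilon,\eta)$**

1. Set $B=(\epsilon\eta/r)I$, $\zeta=\tau/(20rR)$ and $\delta=1/(10R)$.
2. While $\dim V(B)>r$, compute $\hat G=\text{Estimate}(B,\zeta,\delta)$ and apply update (1). Abort if a call exceeds the query bound of Lemma 3.2.
3. Return $V=V(B)$ and $\bar A=\rho(I-B)P_V$.

**Theorem 3.1.** *Algorithm 2 makes $(d+1/\epsilon)\cdot\mathrm{poly}\big(r,1/\tau,\log(d/(\epsilon\eta))\big)$ queries and runs in time polynomial in this number and $c$. With probability at least $9/10$, it returns $V$ of dimension at most $r$ such that conclusions (i) and (ii) of Lemma 2.6 hold for every $k\le r$ and every stable $k$-index model $h$.*

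### 3.1 Application: Learning Inside the Subspace

Conclusion (ii) applies to classes that are closed under affine contractions of the input.

**Theorem 3.2.** *Each class below can be learned properly to error $(1+\gamma)\mathrm{opt}+\epsilon$.*

1. *Functions $F(\mathrm{sign}(w_1\cdot x+b_1),\dots,\mathrm{sign}(w_k\cdot x+b_k))$, for any given $F:\{\pm1\}^k\to\{\pm1\}$.*
2. *Classifiers $\arg\max_{i\le k}(w_i\cdot x+b_i)$, with ties broken by index.*
3. *The $L$-Lipschitz ReLU networks of a given architecture with $k$ units in the first hidden layer, $S$ parameters in later layers, and output clipped to $[-1,1]$.*

*For the first two classes, the learner makes $\mathrm{poly}(k/\gamma)\tilde O(d+1/\epsilon)$ queries and takes time $\mathrm{poly}(dk/(\gamma\epsilon))+(2k/(\gamma\epsilon))^{O(k^2/\gamma^2)}$. For the third, it makes $\mathrm{poly}(kS/\gamma)\tilde O(d+1/\epsilon)$ queries. It takes polynomial time apart from one empirical risk minimization in dimension $O(k/\gamma^2)$.*

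Conclusion (i) handles an unknown link.

**Theorem 3.3.** *Let $1\le k\le r$. Consider all $L$-Lipschitz $k$-index models with values in $[-1,1]$. An algorithm making*
$$\mathrm{poly}(r/\gamma)\,\tilde O(d+1/\epsilon)+\gamma^{-1}\big(\tilde O(1+rL/\sqrt{\gamma\epsilon})\big)^r$$
*queries, in time polynomial in this number, returns an $r$-index model with error at most $(1+\gamma)\frac{r+1}{r+1-k}\mathrm{opt}+\epsilon$.*

Taking $r=k=1$ and halving $\gamma$ gives Theorem 1.3.

## 4 Query Complexity Lower Bounds

The term $d$ pays for identifying a direction, $1/\epsilon$ for finding a rare region, and $L/\sqrt\epsilon$ for describing the link. The arguments are standard. Those for the first two terms in the single-index case follow [DKM26, Theorem 4.1].

**Theorem 4.1.** *Fix $C\ge1$ and let $\epsilon$ be sufficiently small. Consider any learner, proper or not, with error guarantee $C\cdot\mathrm{opt}+\epsilon$.*

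1. *For intersections of two halfspaces under the 0-1 loss, it makes $\Omega(d+1/\epsilon)$ queries.*
2. *For $L$-Lipschitz single-index models with values in $[-1,1]$, where $L\ge1$ and $d\ge\ln^3(1/\epsilon)$, it makes $\Omega\big(d+L/\sqrt\epsilon+1/(\epsilon\ln^{3/2}(1/\epsilon))\big)$ queries.*

# Appendix

**Structure of Appendix.** Appendix A collects background. Appendices B, C and D prove the results of Sections 2, 3 and 4, respectively.

## A Preliminaries and Related Background

**Fact A.1 ([Jan97, Chapter 4]).** *Let $0\preceq A\preceq I$ have eigenvalues $a_i$, and let $H_\alpha$ be the normalized Hermite polynomials in an orthonormal eigenbasis. Then $T_AH_\alpha=\prod_ia_i^{\alpha_i}H_\alpha$ and $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$. On the degree-$j$ Hermite space, identified with symmetric $j$-tensors, $T_A$ acts as $A^{\otimes j}$.*

Consequently $T_A$ is self-adjoint, $0\preceq T_A\preceq I$, and $(T_{A^{1/2}})^2=T_A$. Moreover,
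$$0\preceq A\preceq A'\preceq I\quad\Longrightarrow\quad T_A\preceq T_{A'},\tag{2}$$
because $(A')^{\otimes j}-A^{\otimes j}$ telescopes into tensor products of positive semidefinite matrices.

**Fact A.2 ([LLS01]).** *Let $\mathcal F$ be a class of $[0,1]$-valued functions with pseudo-dimension $D$. With probability $9/10$, a sample of size $O((D+1)\log(2/\epsilon)/(\tau^2\epsilon))$ satisfies $|\hat{\mathbf E}\phi-\mathbf E\phi|\le\tau(\hat{\mathbf E}\phi+\mathbf E\phi+\epsilon)$ for all $\phi\in\mathcal F$.*

**Fact A.3 ([GJ95]).** *A concept class with $P$ real parameters, whose membership test uses $Q$ arithmetic operations and comparisons, has VC dimension $O(PQ)$.*

**Lemma A.1.** *An $L$-Lipschitz $k$-index model is stable if $\eta\le\epsilon^2/(2kL^2)$. A function of $j$ halfspaces with values in the unit ball is stable if $\eta\le(\epsilon^2/(3j))^2$.*

*Proof.* Let $x,x'$ be $\rho$-correlated standard Gaussians. By Jensen's inequality, $\|h-T_\rho h\|^2\le\mathbf E\|h(x)-h(x')\|^2$. In the Lipschitz case this is at most $2kL^2\eta$.

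For the second case, let $\theta=\arccos\rho\le\pi\sqrt{\eta/2}$. Put $x_u=a\cos u+b\sin u$ for independent standard Gaussians $a,b$. For uniform $u\in[0,2\pi)$, the pair $(x_u,x_{u+\theta})$ is distributed as $(x,x')$. The values of $u$ for which $x_u$ lies in a given halfspace form an arc. So a halfspace separates the pair with probability at most $\theta/\pi$. The expectation is therefore at most $4j\theta/\pi\le3j\sqrt\eta$. ∎

## B Omitted Details from Section 2

Bessel's inequality gives $\|J_t\phi(x)\|_F^2\le\mathbf E_z\|\phi(A_t^{1/2}x+S_tz)\|^2$. The argument of $\phi$ is standard Gaussian when $x$ is, and $S_t^2\succeq\eta I$. Hence
$$\mathbf E_x\|\nabla_t\phi\|_F^2\le\|\phi\|^2/\eta .\tag{3}$$
By this continuity, it suffices to prove Lemmas 2.1 and 2.2 for polynomials. For a polynomial $\phi$, Stein's lemma gives $J_t\phi=S_t\,T_{A_t^{1/2}}\nabla\phi$, with the operator applied entrywise. Thus
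$$\nabla_t\phi=\sqrt\rho\;T_{A_t^{1/2}}\nabla\phi .\tag{4}$$

If $h$ depends only on a subspace $W$, then the columns of $\nabla_th(x)$ lie in $W$ for almost every $x$. This follows from (4) for polynomials on $W$, and from (3) in general.

### B.1 Proof of Lemma 2.1

By bilinearity we may take $c=1$, $\phi=H_\alpha$ and $\psi=H_{\alpha'}$, in an eigenbasis of $B$. Let $b_i$ be the eigenvalues of $B$ and put $a_i(t)=\rho(1-tb_i)$. By (4), the integrand equals
$$\rho\sum_ib_i\langle\partial_iH_\alpha,T_{A_t}\partial_iH_{\alpha'}\rangle .$$
This vanishes if $\alpha\ne\alpha'$. If $\alpha=\alpha'$, it equals
$$\sum_{i:\alpha_i>0}\rho b_i\alpha_i\,a_i(t)^{\alpha_i-1}\prod_{l\ne i}a_l(t)^{\alpha_l}=-\frac{d}{dt}\prod_la_l(t)^{\alpha_l}.$$
Its integral is $\rho^{|\alpha|}-\prod_la_l(1)^{\alpha_l}$, as required. The trace bound follows from $T_\rho-T_{A_1}\preceq K\preceq I$. ∎

### B.2 Proof of Lemma 2.2

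For a polynomial $\phi$ and a vector $u$, (4) gives
$$u^\top M_\phi(B)u=\rho\int_0^1\langle\partial_u\phi,\,T_{\rho(I-tB)}\,\partial_u\phi\rangle\,dt .$$
By (2), this does not increase when $B$ increases. The bound $M_f\preceq I/\eta$ follows from (3). ∎

### B.3 Proof of Lemma 2.3

Let $h$ depend only on $W$, where $\dim W\le k$. Let $Q$ be the projection onto $B^{1/2}W$. Then $(I-Q)B^{1/2}\nabla_th=0$.

*Item 1.* Using Lemma 2.1,
$$\operatorname{tr}((I-Q)G_f)=\operatorname{tr}((I-Q)G_{f-h})\le\|f-h\|^2\le\mathrm{err}(h).$$
Since $\operatorname{tr}(QG_f)\le\lambda_1+\dots+\lambda_k$, we get $(r+1-k)\lambda_{r+1}\le\sum_{i>k}\lambda_i\le\mathrm{err}(h)$.

*Item 2.* By Lemma 2.1 and Cauchy–Schwarz,
$$\langle f,(T_\rho-T_{A_1})h\rangle=\int_0^1\mathbf E\langle QB^{1/2}\nabla_tf,\,B^{1/2}\nabla_th\rangle_F\,dt\le\sqrt{\operatorname{tr}(QG_f)\operatorname{tr}G_h}\le\sqrt{k\mu\langle h,Kh\rangle}.$$
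Stability gives $\langle f,(I-T_\rho)h\rangle\le\epsilon$. Adding the two bounds proves the item.

*Item 3.* Write $\chi=\langle f,Kh\rangle$ and $q=\langle h,Kh\rangle$. By item 2,
$$2\chi-q\le k\mu+2\epsilon .\tag{5}$$
Also,
$$\langle f,Kf\rangle-2\chi+q=\langle f-h,K(f-h)\rangle\le\|f-h\|^2 .\tag{6}$$
Add (5) and (6), and then add $\sigma^2$ to both sides. ∎

### B.4 Proof of Lemma 2.4

Let $V=V(B)$ and $j=\dim V>r$. Both $B$ and $\Pi$ are block diagonal with respect to $V\oplus V^\perp$. On $V^\perp$ we have $B'=B$. On $V$ we have $B\preceq B'\preceq B/(1-\tau)\preceq I$. Hence $B\preceq B'\preceq I$ and $V(B')\subseteq V$.

Let $\Phi(B)=-\ln\det(B|_{V(B)})$. Since $B\succeq b_0I$, we have $\Phi(B)\le j\ell$. The rank of $\Pi$ is at least $j-r\ge j/(r+1)$. All eigenvalues of $B'$ are at most $1$, so
$$\Phi(B')\le-\ln\det(B'|_V)\le\Phi(B)-\frac{\tau j}{r+1}\le\Big(1-\frac{\tau}{(r+1)\ell}\Big)\Phi(B).$$
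Initially $\Phi=d\ell$, and $\Phi\ge\tau$ whenever $V(B)\neq\{0\}$. This bounds the number of updates by $R$. ∎

### B.5 Proof of Lemma 2.5

Let $\mu=\|G(B)\|$ and $\lambda^*=\mathrm{err}(h)/(r+1-k)$. Let $P$ project onto the top $r$ eigenvectors of $\hat G$. By Weyl's inequality and Lemma 2.3, $\lambda_1(\hat G)\le\mu+\xi$ and $\lambda_{r+1}(\hat G)\le\lambda^*+\xi$.

Put $\mu'=\max\{\mu,\lambda^*/(1-\tau)\}+4\xi$. Since $\Pi\preceq I-P$,
$$G(B)\preceq(\mu+2\xi)P+(\lambda^*+2\xi)(I-P)\preceq\mu'\big(I-\tau(I-P)\big)\preceq\mu'(I-\tau\Pi).$$
Lemma 2.2 now gives
$$M_f(B')\preceq M_f(B)\preceq\mu'B^{-1/2}(I-\tau\Pi)B^{-1/2}=\mu'(B')^{-1}.$$
Hence $G(B')\preceq\mu'I$. ∎

### B.6 Proof of Lemma 2.6

Use $\mu,\chi,q$ as in B.3. Let $\kappa=k/(r+1-k)$, so that $k\mu\le\frac{1+\tau}{1-\tau}\kappa\omega$. Put $\Delta=T_{A_1}-T_{\bar A}$ and $\bar K=I-T_{\bar A}=K+\Delta$.

Work in an eigenbasis of $B$. If $H_\alpha$ involves only coordinates in $V$, then $\Delta H_\alpha=0$. Otherwise $T_{\bar A}H_\alpha=0$, and the eigenvalue of $T_{A_1}$ on $H_\alpha$ is at most $\tau$. Therefore
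$$0\preceq\Delta\preceq\tfrac{\tau}{1-\tau}K .\tag{7}$$

*Part (i).* We have $f-T_{\bar A}h=(f-h)+\bar Kh$ and $\bar K^2\preceq\bar K$. Expanding the square gives
$$\mathrm{err}(T_{\bar A}h)\le\mathrm{err}(h)+2\langle f,\bar Kh\rangle-\langle h,\bar Kh\rangle\le\mathrm{err}(h)+(2\chi-q)+\langle f,\Delta f\rangle .$$
The last step uses $\langle f-h,\Delta(f-h)\rangle\ge0$. By (5), (7) and item 3 of Lemma 2.3, the right side is at most
$$\frac{\omega+k\mu}{1-\tau}\le\frac{1+\tau}{(1-\tau)^2}(1+\kappa)\omega\le(1+4\tau)(1+\kappa)\omega .$$

*Part (ii).* Here $\kappa\le\tau^2$, so $k\mu\le\frac54\tau^2\omega$. Item 2 of Lemma 2.3 gives $2\chi\le k\mu/\tau+\tau q+2\epsilon$. Inequality (6) gives $q\le2\chi+\mathrm{err}(h)$. Combining these,
$$2\chi\le\frac{\frac94\tau\omega+2\epsilon}{1-\tau}\le\tfrac52\tau\omega+3\epsilon,\qquad\text{and hence}\qquad q\le2\omega .$$
Also $\langle f,Kf\rangle\le s(B)\le2\omega$. By (7),
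$$2\langle f,\Delta h\rangle\le\langle f,\Delta f\rangle+\langle h,\Delta h\rangle\le\tfrac{40}9\tau\omega .$$
The vector $\bar Ax+\sqrt{I-\bar A^2}z$ is standard Gaussian, so $\mathbf E_z\|h_z\|^2=\|h\|^2$. Moreover $\mathbf E_zh_z=T_{\bar A}h$. It follows that
$$\mathbf E_z\mathrm{err}(h_z)=\mathrm{err}(h)+2\langle f,\bar Kh\rangle\le\mathrm{err}(h)+7\tau\omega+3\epsilon\le(1+7\tau)\mathrm{err}(h)+5\epsilon .\qquad∎$$

## C Omitted Proofs from Section 3

### C.1 Proof of Lemma 3.1

Condition on $(t,x)$, and write $v=v_t(x)$ and $J=J_tf(x)$. The first flip, $N$, $\hat J$ and $\hat J'$ are then independent. The waiting time is geometric, so $\mathbf EN=1/p$ and $\mathbf EN^2\le2/p^2$.

*Mean.* Since $z_j$ is centered and independent of $y_j'$, we have $\mathbf E\hat J=J$. Hence
$$\mathbf E[Z\mid t,x]=p\cdot p^{-1}\cdot\Lambda(t+\eta)\,C_tJJ^\top C_t .$$
Averaging over $t$ and $x$ gives $\int_0^1C_t\,\mathbf E[JJ^\top]\,C_t\,dt=G(B)$.

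*Second moment.* The number $v$ is the total variance of the label of a probe. Bessel's inequality, applied to the centered label, gives $\|J\|_F^2\le v$. Next,
$$\|z\|^2\|y-y'\|^2\le n\|y-y'\|^2+4(\|z\|^2-n)_+ .$$
Using $u_+\le4e^{u/4}$ and $\mathbf Ee^{\|z\|^2/4}=2^{d/2}$, the last term has mean at most $16e^{-n/4}2^{d/2}\le\epsilon$. Thus
$$\mathbf E\|\hat J\|_F^2\le\|J\|_F^2+\tfrac1n\mathbf E\big[\|z\|^2\|y-y'\|^2\big]\le3v+\epsilon\le9p .$$
The eigenvalues of $C_t^2$ have the form $\rho b/(\eta+\rho tb)$ with $0<b\le1$. So $(t+\eta)\|C_t\|^2\le1$, and
$$\mathbf E\big[\|Z\|_F^2\mid t,x\big]\le p\cdot\Lambda^2\cdot2p^{-2}\cdot(9p)^2=162\Lambda^2p .$$

*Cost.* The conditional expected number of queries is $2+p(2/p+4n)=4+4np$.

It remains to average $p$. Since $A_t\succeq A_1$, (2) gives
$$\mathbf E_xv_t(x)=\mathbf E\|y\|^2-\|T_{A_t^{1/2}}f\|^2=\mathbf E\|y\|^2-\langle f,T_{A_t}f\rangle\le s(B),\tag{8}$$
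with equality at $t=1$. Hence $\mathbf Ep\le\bar s/3$, which proves both bounds. ∎

### C.2 Proof of Lemma 3.2

By (8), each term averaged in Step 1 has mean $s(B)$. It lies in $[0,2]$, so its variance is at most $2s(B)$. By Chebyshev's inequality, $\bar s/2\le\beta\le3\bar s/2$ except with probability $\delta/3$. Condition on such a value of $\beta$.

Lemma 3.1 gives
$$\mathbf E\|\hat G-G(B)\|_F^2\le54\Lambda^2\bar s/m\le\zeta^2\bar s^2\delta/3 .$$
So the error exceeds $\zeta\bar s$ with probability at most $\delta/3$.

The expected cost of Step 2 is at most
$$m(4+2n\bar s)=O\big(\Lambda^2\zeta^{-2}\delta^{-1}(1/\bar s+n)\big).$$
We have $1/\bar s\le1/\epsilon$ and $n=O(d+1/\epsilon)$. Markov's inequality gives the stated query bound except with probability $\delta/3$. Step 1 costs only $O(1/(\delta\epsilon))$ queries. ∎

### C.3 Proof of Theorem 3.1

By Lemma 2.4 there are at most $R$ calls to Algorithm 1. Together they make $O(R^5r^2\Lambda^2\tau^{-2}(d+1/\epsilon))$ queries, and the running time is polynomial. With probability at least $9/10$, every call satisfies Lemma 3.2. This event does not involve $h$, and we assume from now on that it holds.

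Fix $k\le r$ and a stable $k$-index model $h$. Let $B_i$ be the iterates, and put
$$\mu_i=\|G(B_i)\|,\qquad\mu^*=\frac{\omega}{(1-\tau)(r+1-k)}\ge\frac\omega r .$$
We claim that $\mu_i\le(1+i\tau/R)\mu^*$. For $i=0$, Lemma 2.2 gives $\mu_0\le b_0/\eta=\epsilon/r\le\mu^*$.

Suppose the claim holds for some $i<R$. By item 3 of Lemma 2.3,
$$s(B_i)+\epsilon\le\tfrac32\omega+k\mu_i\le5r\mu^* .$$
The estimation error in round $i$ therefore satisfies $4\xi\le20r\zeta\mu^*=\tau\mu^*/R$. Lemma 2.5 gives
$$\mu_{i+1}\le\max\{\mu_i,\mu^*\}+\tau\mu^*/R,$$
which proves the claim. At termination $\|G(B)\|\le(1+\tau)\mu^*$, so Lemma 2.6 applies. ∎

### C.4 Proof of Theorem 3.2

Set $\tau=\gamma/20$ and $r=\lceil2k/\tau^2\rceil$, and choose $\eta$ by Lemma A.1. For the second class, note that a $k$-class linear classifier is a function of at most $k^2$ halfspaces. Run Algorithm 2, and fix $h$ in the class with $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$.

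Passing from $h$ to $h_z$ replaces each first-layer weight $w_i$ by $\bar Aw_i\in V$ and changes the biases. It does not increase the Lipschitz constant. So $h_z$ lies in the subclass $\mathcal C_V$ whose first-layer weights are in $V$. By conclusion (ii), some member of $\mathcal C_V$ has error at most $(1+7\tau)\mathrm{opt}+O(\epsilon)$.

We next bound the pseudo-dimension $D$ of the loss class of $\mathcal C_V$. For the first two classes, the predictions on $j$ points are determined by the signs of at most $jk^2$ affine functions of $k(r+1)$ parameters. There are $(2jk)^{O(kr)}$ sign patterns, and they can be enumerated in time $(2jk)^{O(kr)}$. Hence $D=O(kr\log(kr))$. For networks, Fact A.3 gives $D=\mathrm{poly}(r,S)$.

Query $O((D+1)\log(2/\epsilon)/(\tau^2\epsilon))$ fresh Gaussian points, and return a member of $\mathcal C_V$ whose empirical error is within $\epsilon$ of the infimum. Apply Fact A.2 to the loss divided by $4$. With overall probability at least $4/5$, the output has error at most
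$$\Big(\frac{1+\tau}{1-\tau}\Big)^2(1+7\tau)\,\mathrm{opt}+O(\epsilon)\le(1+\gamma)\mathrm{opt}+O(\epsilon).$$
Rescaling $\epsilon$ by a constant completes the proof. The enumeration above gives the running time for the first two classes. ∎

### C.5 Proof of Theorem 3.3

Set $\tau=\gamma/10$, choose $\eta$ by Lemma A.1, and run Algorithm 2. Fix $h$ in the class with $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$. The function $h_1=T_{\bar A}h$ is $L$-Lipschitz, is bounded by $1$, and depends only on $V$. By conclusion (i),
$$\mathrm{err}(h_1)\le(1+4\tau)\tfrac{r+1}{r+1-k}\,\mathrm{opt}+O(r\epsilon).$$

In orthonormal coordinates on $V$, take the centered box of half-width $\sqrt{2\ln(2r/(\tau\epsilon))}$. Its complement has Gaussian mass at most $\tau\epsilon$. Divide the box into equal cubes of diameter at most $\sqrt{\tau\epsilon}/L$.

Let $h_2$ equal the value of $h_1$ at the center on each cube, and let it be zero outside the box. Then $\|h_1-h_2\|^2\le2\tau\epsilon$. Let $g$ equal the mean label conditioned on $P_Vx$ lying in each cube, and let it be zero outside the box. Then
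$$\mathrm{err}(g)\le\mathrm{err}(h_2)\le(1+\tau)\mathrm{err}(h_1)+(1+1/\tau)\,2\tau\epsilon .$$

For each cube, query $j=\lceil10/\tau\rceil$ points from the Gaussian conditioned on that cube. Output the function $\hat g$ given by the empirical means, and zero outside the box. We have
$$\mathrm{err}(\hat g)=\mathrm{err}(g)+\|\hat g-g\|^2,\qquad\mathbf E\|\hat g-g\|^2\le\mathrm{err}(g)/j .$$
So $\mathrm{err}(\hat g)\le(1+\tau)\mathrm{err}(g)$ with probability at least $9/10$.

Finally, $(1+\tau)^2(1+4\tau)\le1+\gamma$. Replace $\epsilon$ by a small constant times $\epsilon/r$. The number of cubes is then $(\tilde O(1+rL/\sqrt{\gamma\epsilon}))^r$, as required. ∎

## D Omitted Proofs from Section 4

We prove Theorem 4.1 one term at a time. Except in the last case, the target is random and the labels are clean. We may therefore fix the learner's randomness, and success means error at most $\epsilon$. Let $q$ be the number of queries.

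**Intersections: the term $d$.** There are $2^{\Omega(d)}$ homogeneous halfspaces with pairwise disagreement at least $1/3$. A learner that receives $q$ binary answers has at most $2^q$ outputs. Each output is $\epsilon$-close to at most one of these halfspaces, so $q=\Omega(d)$.

**Intersections: the term $1/\epsilon$.** Take $j=\lfloor1/(3\epsilon)\rfloor$ disjoint slabs $\{a<x_1<b\}$ of mass $1/j$ each, and choose the target uniformly among them. Along the all-negative sequence of answers, the queries meet at most $q$ slabs. The resulting output is $\epsilon$-close to at most one slab. So the success probability is at most $(q+1)/j$.

**Single-index models: the term $d$.** Let $h_w$ be $w\cdot x$ clipped to $[-1,1]$, with $w$ uniform on the sphere. Give the learner the value $w\cdot x$ itself. If $q\le d/2$, we may assume that it makes exactly $\lfloor d/2\rfloor$ orthonormal queries.

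By rotation invariance, the answers are distributed as that many coordinates of a random unit vector. Given the answers, the component $w_\perp$ orthogonal to the queries is symmetric. It has norm at least $1/2$ with probability at least $9/10$. In that case, negating $w_\perp$ gives an equally likely target at distance $\Omega(1)$, as the degree-one Hermite coefficients show. So the success probability is at most $0.55$.

**Single-index models: the term $L/\sqrt\epsilon$.** Split $x_1\in[0,1]$ into $j=\lfloor c_0L/\sqrt\epsilon\rfloor$ equal intervals, for a small constant $c_0$. Place on each interval a tent of slope $L$ with an independent random sign. For small $\epsilon$, the tents have height $L/(2j)\le1$. Each has squared norm $\Omega(L^2/j^3)$.

If $q\le j/2$, at least half of the signs are unseen. Negating them gives an equally likely target at squared distance $\Omega(L^2/j^2)$, which exceeds $4\epsilon$ when $c_0$ is small enough. So the success probability is at most $1/2$.

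**Single-index models: the term $1/\epsilon$.** Let $h_w(x)=\min\{1,(w\cdot x-t)_+\}$, with $t$ chosen so that $\|h_w\|^2=16\epsilon$. Gaussian tail estimates give $t^2\le2\ln(1/\epsilon)$ and $e^{-t^2/2}=O(\epsilon t^3)$.

Put $u=\ln(C/\epsilon)$ and $a^2=d+2\sqrt{du}+2u$. Define $y_w(x)=h_w(x)$ if $\|x\|\le a$, and $y_w(x)=0$ otherwise. The chi-square tail bound $\Pr[\|x\|>a]\le e^{-u}$ gives $\mathrm{opt}\le\epsilon/C$ and $\|y_w\|\ge3\sqrt\epsilon$.

Success on $y_w$ requires an output within $\sqrt{2\epsilon}$ of $y_w$. Success on $y\equiv0$ requires an output of norm at most $\sqrt\epsilon$. No output meets both requirements. Hence, for uniform $w$, some query made along the all-zero sequence of answers must have a nonzero label under $y_w$ with probability at least $1/3$.

By the spherical cap bound, a fixed point has a nonzero label with probability at most $e^{-dt^2/(2a^2)}$. Since $d\ge\ln^3(1/\epsilon)$, we have $d/a^2=1-O(1/\ln(1/\epsilon))$. This probability is therefore $O(e^{-t^2/2})=O(\epsilon\ln^{3/2}(1/\epsilon))$. A union bound gives $q=\Omega\big(1/(\epsilon\ln^{3/2}(1/\epsilon))\big)$. ∎
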